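# ON GLOBAL CONVERGENCE OF THE MODIFIED TRUST REGION METHOD WITHOUT BOUNDEDNESS OF THE JACOBIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified trust region method for nonlinear equations is known to converge globally when the Jacobian is bounded and Hölderian continuous of order $v$ on $\mathbb R^n$. We determine what remains true without boundedness, for exactly solved subproblems and radius exponents $0<\delta<2$. The property $\liminf\|J_k^TF_k\|=0$ is guaranteed if and only if $v\le 1/2$, and the full limit can fail for every $v$. For normalized systems, the worst-case number of iterations needed to reach $\|J_k^TF_k\|\le\epsilon$ is $\Theta(\epsilon^{-\max\{1+1/v,\,2/(1-2v)\}})$ if $v<1/2$, and $\exp(\Theta(\epsilon^{-2}))$ if $v=1/2$. We also give three quadratic equations on which $J_k^TF_k$ tends to a nonzero vector from an open set of starting points.

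*2020 Mathematics Subject Classification.* 65H10, 65K05, 90C30, 90C60.

*Key words and phrases.* Nonlinear equations, modified trust region method, Hölderian continuity, unbounded Jacobian, worst-case complexity.

## 1. Introduction

This paper concerns the numerical solution of
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ has a continuous Jacobian $J$ and at least one zero. We use the 2-norm and write $F_k=F(x_k)$, $J_k=J(x_k)$ and $g_k=J_k^TF_k$.

Fan [4] studied a trust region method for (1) whose radius is a multiple of $\|F_k\|^\delta$. The modified method of Fan and Lu [5] takes two steps with each Jacobian. The first step $d_k$ solves
$$\min_d\ \|F_k+J_kd\|^2\quad\text{s.t.}\quad\|d\|\le\Delta_k=\mu_k\|F_k\|^\delta. \tag{2}$$
With $y_k=x_k+d_k$, the second step $\bar d_k$ solves
$$\min_d\ \|F(y_k)+J_kd\|^2\quad\text{s.t.}\quad\|d\|\le\bar\Delta_k=\mu_k\|F(y_k)\|^\delta. \tag{3}$$
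The pair is judged by the ratio $r_k=\mathrm{Ared}_k/\mathrm{Pred}_k$, where
$$\begin{aligned}\mathrm{Ared}_k&=\|F_k\|^2-\|F(y_k+\bar d_k)\|^2,\\ \mathrm{Pred}_k&=\|F_k\|^2-\|F_k+J_kd_k\|^2+\|F(y_k)\|^2-\|F(y_k)+J_k\bar d_k\|^2.\end{aligned} \tag{4}$$

Ma and Fan [9, Theorems 2.3 and 2.4] proved that $\liminf\|g_k\|=0$, and then that $g_k\to0$. They made two assumptions: $J$ is Hölderian continuous of some order $v\in(0,1]$ on $\mathbb R^n$, and $J$ is bounded. Every quadratic system satisfies the first assumption, while no nonlinear polynomial system satisfies the second. We ask how far the second can be relaxed.

The exponent $v$ plays no role in those two conclusions. Without boundedness it becomes decisive, because it also limits the growth of $J$ at infinity. For $0<\delta<2$, and with the normalization in Assumption 2.2 below, we obtain the following picture.

| Order $v$ | Is $\liminf\lVert g_k\rVert=0$ guaranteed? | Worst-case iterations to reach $\lVert g_k\rVert\le\epsilon$ |
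|---|---|---|
| $0<v\le v_*$ | yes | $\Theta(\epsilon^{-1-1/v})$ |
| $v_*\le v<1/2$ | yes | $\Theta(\epsilon^{-2/(1-2v)})$ |
| $v=1/2$ | yes | $\exp(\Theta(\epsilon^{-2}))$ |
| $1/2<v\le1$ | no | $\infty$ |

Here $v_*=(\sqrt{17}-3)/4\approx0.28$. The conclusion $g_k\to0$ can fail in every row.

More generally, suppose that $\|J(x)\|$ grows at most like $\|x\|^p$, where $0<p\le v$. Then the threshold for the lower limit is $p=1/2$. We also find the dependence of the complexity on a finite bound for $\|J\|$. For $p=v>v_*$, we characterize the sequences that can bound the gradient norms at the successive distinct iterates from below, up to a constant factor. They are exactly those with $\sum_j\tau_j^2j^{-2v}<\infty$. Finally, we show that failure occurs on an explicit quadratic system. In all the counterexamples to convergence, the iterates tend to infinity.

The closest earlier work treats trust region methods for minimization with unbounded model Hessians $B_k$. Powell proved convergence when $\|B_k\|$ grows at most linearly in the total step length [10] or in $k$ [11]. The positive half of our threshold is an analogue of those results. Complexity bounds and slow examples were given by Leconte and Orban [7] and by Diouane, Habiboullah and Orban [3]. For $\|B_k\|=O(k^q)$, the bounds in [3] are of order $\epsilon^{-2/(1-q)}$ if $q<1$, and exponential if $q=1$. The middle rows of our table have this form with $q=2v$.

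Those examples do not transfer to (1), since they choose $B_k$ independently of the objective. Here the model Hessian $2J_k^TJ_k$ is determined by $F$, and it can grow only if the iterates travel far. Moreover, the gradient of $\|F\|^2$ need not be uniformly continuous. Yuan [12] showed that the full limit can fail if every decrease is accepted. Our examples have a positive acceptance threshold.

The exponent $1+1/v$ is familiar from minimization with Hölderian gradients [2]. We follow Cartis, Gould and Toint [1] in building slow examples by Hermite interpolation. A related example, in which Newton iterates move along an axis while the gradient has a transverse component, appears in the work of Jiang, Marumo, Jiang and Takeda [6].

Section 2 states the algorithm and proves a summability estimate. Section 3 constructs matching examples and derives the complexity. Section 4 contains the quadratic counterexample, and Section 5 concludes.

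## 2. The algorithm and global convergence

We begin with the algorithm of [5, 9], and then estimate its gradients without requiring a bounded Jacobian.

**Algorithm 2.1.**

*Step 0.* Choose $x_1\in\mathbb R^n$, $0<c_0<c_1<c_2<1$, $0<c_3<1<c_4$, $\mu_1>0$, $M>c_4\mu_1$ and $0<\delta<2$. Put $k=1$.

*Step 1.* Stop if $g_k=0$. Otherwise compute exact solutions $d_k$ of (2) and $\bar d_k$ of (3).

*Step 2.* Put $x_{k+1}=y_k+\bar d_k$ if $r_k\ge c_0$, and $x_{k+1}=x_k$ otherwise. Put
$$\mu_{k+1}=\begin{cases}c_3\mu_k,& r_k<c_1,\\ \mu_k,& c_1\le r_k\le c_2,\\ \min\{c_4\mu_k,M\},& r_k>c_2.\end{cases} \tag{5}$$

*Step 3.* Increase $k$ by one and return to Step 1.

**Assumption 2.2.** Let $0<p\le v\le1$ and $1\le\kappa\le\infty$. The map $F$ is continuously differentiable and has a zero, $\|F_1\|\le1$, and for all $x,y\in\mathbb R^n$,
$$\|J(x)-J(y)\|\le\|x-y\|^v,\qquad \|J(x)\|\le\min\{\kappa,\ 1+\|x-x_1\|^p\}. \tag{6}$$

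The unit constants are only a normalization. Replacing $F$ by $F/L$ and $(\mu_1,M)$ by $L^\delta(\mu_1,M)$ leaves the iterates unchanged. After such a scaling, every system (1) whose Jacobian is Hölderian continuous of order $v$ on $\mathbb R^n$ satisfies Assumption 2.2 with $p=v$ and $\kappa=\infty$. This is the case shown in the table.

In Sections 2 and 3, the letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $v$, $p$ and the parameters of the algorithm. In particular, they do not depend on $F$, $x_1$, $n$ or $\kappa$.

Call iteration $k$ *accepted* if $r_k\ge c_0$. Let $j(k)$ be one plus the number of accepted iterations before iteration $k$, and set
$$b_j=\min\{\kappa,j^p\}.$$

Comparing $d_k$ with a step along $-g_k$ gives Powell's inequality [10]. Since the second subproblem makes a nonnegative contribution to (4), we get
$$\mathrm{Pred}_k\ge\|g_k\|\min\{\Delta_k,\ \|g_k\|/\|J_k\|^2\}. \tag{7}$$
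Thus $\|F_k\|$ is nonincreasing, and $\Delta_k\le\mu_k\le M$.

Put $\ell_k=\|d_k\|+\|\bar d_k\|$. Integrating the first inequality in (6) gives
$$\|F(y_k)-F_k-J_kd_k\|\le\|d_k\|^{1+v},\qquad \|F(y_k+\bar d_k)-F(y_k)-J_k\bar d_k\|\le\ell_k^{1+v}. \tag{8}$$
In particular,
$$\|F(y_k)\|\le\|F_k\|+\Delta_k^{1+v}\le C. \tag{9}$$
Hence $\ell_k\le C\mu_k$, and so $\|x_k-x_1\|\le Cj(k)$. By (6), there is a constant $C_0\ge1$ with
$$\|J_k\|\le C_0b_{j(k)}. \tag{10}$$

The next lemma bounds $\mu_k$ from below in terms of the current gradient, however small the earlier gradients were.

**Lemma 2.3.** *Under Assumption 2.2, every iterate satisfies*
$$\mu_k\ge c\min\{\|g_k\|^{1/v},\ \|g_k\|/b_{j(k)}^2\}. \tag{11}$$

**Proof.** Set
$$\omega_k=\mu_k^v+b_{j(k)}^2\mu_k,\qquad q_k=\|g_k\|/\omega_k.$$
It suffices to prove $q_k\le C$.

First we show that $q_k\ge K$ implies $r_k>c_2$, for a sufficiently large constant $K\ge C_0^2$. If $q_k\ge K$, then (10) gives
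$$\frac{\|g_k\|}{\|J_k\|^2}\ge\mu_k\ge\Delta_k,\qquad \|F_k\|\ge\frac{\|g_k\|}{\|J_k\|}\ge\mu_k\ge\Delta_k.$$
So $\mathrm{Pred}_k\ge\|g_k\|\Delta_k$ by (7), and $\|F(y_k)\|\le(1+M^v)\|F_k\|$ by (9). The latter yields $\ell_k\le C\Delta_k$. From (4),
$$\begin{aligned}\mathrm{Ared}_k-\mathrm{Pred}_k={}&\|F_k+J_kd_k\|^2-\|F(y_k)\|^2\\&+\|F(y_k)+J_k\bar d_k\|^2-\|F(y_k+\bar d_k)\|^2.\end{aligned}$$
By (8) and (9), this is at most $C\Delta_k^{1+v}$ in absolute value. Therefore
$$|r_k-1|\le C\mu_k^v/\|g_k\|\le C/K,$$
which proves the claim.

Next, write
$$g_{k+1}-g_k=(J_{k+1}-J_k)^TF_{k+1}+J_k^T(F_{k+1}-F_k).$$
It follows that
$$\|g_{k+1}-g_k\|\le\ell_k^v+\|J_k\|\big(\|J_k\|\ell_k+\ell_k^{1+v}\big)\le C_1\omega_k$$
for a constant $C_1$. Hence $q_{k+1}\le(q_k+C_1)\omega_k/\omega_{k+1}$. Enlarge $K$ so that $K\ge C_1/(c_4^v-1)$. One of three cases occurs.

- If $q_k<K$, then $\omega_{k+1}\ge c_3\omega_k$ gives $q_{k+1}\le(K+C_1)/c_3$.
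- If $q_k\ge K$ and $\mu_{k+1}=c_4\mu_k$, then $\omega_{k+1}\ge c_4^v\omega_k$, so $q_{k+1}\le q_k$.
- If $q_k\ge K$ and $\mu_{k+1}=M$, then (10) and $\|F_{k+1}\|\le1$ give $q_{k+1}\le C_0/M$.

Since $q_1\le1/\mu_1$, induction gives $q_k\le C$. □

By (5) and (11), only finitely many consecutive rejections can occur at a point with $g_k\ne0$. Let $G_j$ be the common value of $\|g_k\|$ over the indices with $j(k)=j$. Thus $G_j$ belongs to the $j$-th Jacobian evaluation. If the algorithm stops, we continue this sequence by zeros.

**Theorem 2.4.** *Under Assumption 2.2,*
$$\sum_{j=1}^\infty\min\Big\{G_j^{1+1/v},\ \frac{G_j^2}{b_j^2}\Big\}\le C. \tag{12}$$
*If $p\le1/2$, then Algorithm 2.1 stops or satisfies $\liminf\|g_k\|=0$, even when $\kappa=\infty$.*

**Proof.** Denote the $j$-th term of (12) by $W_j$. If $G_j>0$, let $k$ be the accepted iteration with $j(k)=j$. By (7), (10), (11) and $\|F_k\|\le1$,
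$$\|F_k\|^2-\|F_{k+1}\|^2\ge c_0\mathrm{Pred}_k\ge c\|F_k\|^\delta W_j.$$
Concavity of $t\mapsto t^{1-\delta/2}$ then gives
$$\|F_k\|^{2-\delta}-\|F_{k+1}\|^{2-\delta}\ge\Big(1-\frac\delta2\Big)\frac{\|F_k\|^2-\|F_{k+1}\|^2}{\|F_k\|^\delta}\ge cW_j.$$
Summing proves (12).

If $p\le1/2$ and $G_j\ge\tau>0$ for all large $j$, then $W_j\ge\tau^2/j$ for all large $j$. This contradicts (12). □

## 3. Lower bounds and complexity of the algorithm

We now show that both expressions in (12) are needed. The examples have two unknowns and exist for every choice of parameters in Algorithm 2.1. Their subproblems have unique solutions, so no tie-breaking rule is involved.

Fix $\theta=\min\{M^{-1-v},1/144\}$ and $h_0=\theta^{-1/(1+v)}\ge M$.

**Lemma 3.1.** *Let $0=s_1<s_2<\cdots$ tend to infinity, with $h_i=s_{i+1}-s_i\le M$. Let real numbers $w_i,w_i'$ satisfy $|w_1|\le1$ and*
$$\frac{|w_{i+1}-w_i|}{h_i}+|w_i'|+|w_{i+1}'|\le\theta h_i^v,\qquad i\ge1. \tag{13}$$
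*Then there is $w\in C^1(\mathbb R)$, vanishing on $(-\infty,-h_0]$, such that $w(s_i)=w_i$, $w'(s_i)=w_i'$ and*
$$|w'(s)|\le\tfrac14,\qquad |w'(s)-w'(t)|\le\tfrac14|s-t|^v\qquad(s,t\in\mathbb R).$$

**Proof.** Add the node $s_0=-h_0$ with $w_0=w_0'=0$. Since $1/h_0=\theta h_0^v$ and $h_1\le h_0$, inequality (13) holds for $i=0$ with $2\theta$ in place of $\theta$.

Let $w$ be the piecewise cubic Hermite interpolant, extended by zero to the left of $s_0$. The Hermite basis gives
$$|w'|\le3\theta h_i^v,\qquad |w''|\le12\theta h_i^{v-1}\qquad\text{on }(s_i,s_{i+1}).$$
Hence $|w'|\le3\theta^{1/(1+v)}\le1/4$, and $w'$ has Hölder constant at most $12\theta$ on each interval.

For two nodes $s_i<s_j$,
$$|w_i'-w_j'|\le2\theta(h_i^v+h_{j-1}^v)\le4\theta(s_j-s_i)^v.$$
Splitting an arbitrary segment at its first and last nodes gives the global Hölder constant $28\theta\le1/4$. □

The next lemma realizes a prescribed sequence of ratios.

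**Lemma 3.2.** *There is a constant $\eta_0>0$, independent of $\kappa$, with the following property. Let $\rho_k\in[c_0,1]$, let $\mu_k$ be generated by (5) with $r_k=\rho_k$, and suppose $\sum_k\mu_k=\infty$. Let $a_k\ge0$ and $e_k>0$ satisfy*
$$a_k+e_k\le\eta_0\mu_k^{1+v},\qquad \sum_k(a_k^2+e_k)\le\eta_0. \tag{14}$$
*Then there is $F:\mathbb R^2\to\mathbb R^2$, satisfying Assumption 2.2 with $x_1=0$, on which all subproblems of Algorithm 2.1 have unique solutions, $r_k=\rho_k$, and*
$$\|g_k\|\ge c\max\Big\{\frac{e_k}{\mu_k},\ \ a_k\min\Big\{\kappa,\Big(1+\sum_{i<k}\mu_i\Big)^p\Big\}\Big\}\qquad(k\ge1). \tag{15}$$

**Proof.** Write $x=(t,z)$. We construct a map of the form
$$F(t,z)=\big(u(t),\ a(t)+\psi(t,z)\big). \tag{16}$$

*The function $\psi$.* Put
$$\langle x\rangle=(1+\|x\|^2)^{1/2},\qquad \sigma(x)=\big(\kappa^{-1}+\langle x\rangle^{-p}\big)^{-1},\qquad \psi(x)=\frac{z\,\sigma(x)}{20},$$
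where $\kappa^{-1}=0$ if $\kappa=\infty$. Then
$$\tfrac12\min\{\kappa,\langle x\rangle^p\}\le\sigma(x)\le\min\{\kappa,\langle x\rangle^p\}. \tag{17}$$
Differentiation gives $\|\nabla\sigma\|\le\sigma/\langle x\rangle$ and $\|\nabla^2\sigma\|\le6\sigma/\langle x\rangle^2$. Consequently
$$\|\nabla\psi\|\le\frac{\sigma}{10}\le\frac{\langle x\rangle^v}{10},\qquad \|\nabla^2\psi\|\le\frac25\langle x\rangle^{v-1}.$$

Let $r=\|x-x'\|$. If $r\le\langle x\rangle/2$, then $\langle\cdot\rangle\ge r$ on the segment from $x$ to $x'$, and we use the bound on $\nabla^2\psi$. Otherwise $\langle x\rangle\le2r$ and $\langle x'\rangle\le3r$, and we use the bound on $\nabla\psi$. In both cases,
$$\|\nabla\psi(x)-\nabla\psi(x')\|\le\tfrac12\|x-x'\|^v. \tag{18}$$

*The functions $u$ and $a$.* Starting from $t_1=0$ and $f_1=1$, define
$$\begin{gathered}u_k=(f_k^2-a_k^2)^{1/2},\qquad \Delta_k=\mu_kf_k^\delta,\qquad t_{k+1}=t_k+2\Delta_k,\\ P_k=2(a_k^2+2u_ke_k-e_k^2),\qquad f_{k+1}=(f_k^2-\rho_kP_k)^{1/2}.\end{gathered}$$
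Take $\eta_0\le1/16$. By (14) and induction,
$$0<P_k\le4(a_k^2+e_k),\qquad \tfrac34\le f_k^2\le1,\qquad e_k<\tfrac12\le u_k\le1.$$
Thus $\frac34\mu_k\le\Delta_k\le\mu_k$ and $t_k\to\infty$.

Prescribe the following values and slopes:
$$\begin{aligned}(u,a)(t_k)&=(u_k,a_k),& (u',a')(t_k)&=-(e_k,a_k)/\Delta_k,\\ (u,a)(t_k+\Delta_k)&=(u_k,a_k),& (u',a')(t_k+\Delta_k)&=(0,0).\end{aligned}$$
Since $u_k+u_{k+1}\ge1$, we have $|u_{k+1}-u_k|\le P_k+a_k^2+a_{k+1}^2$. By (14) and $\mu_{k+1}\le c_4\mu_k$,
$$|u_{k+1}-u_k|+|a_{k+1}-a_k|\le C\eta_0\Delta_k^{1+v}.$$
The slopes at $t_k$ and $t_{k+1}$ are likewise at most $C\eta_0\Delta_k^v$ in absolute value. For small $\eta_0$, both sets of data therefore satisfy (13). Let $u$ and $a$ be the functions supplied by Lemma 3.1.

The map (16) vanishes at $(-h_0,0)$ and has $\|F(0)\|=1$. By Lemma 3.1 and (18), its Jacobian has Hölder constant at most one. Also, by (17),
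$$\|J(x)\|\le\tfrac12+\tfrac1{10}\sigma(x)\le\min\{\kappa,1+\|x\|^p\}.$$
So Assumption 2.2 holds.

*The iterates.* Suppose the algorithm has reached $x_k=(t_k,0)$ with the prescribed $\mu_k$. Put $\sigma_k=\sigma(x_k)/20$. Then
$$F_k=\begin{pmatrix}u_k\\a_k\end{pmatrix},\qquad J_k=\begin{pmatrix}-e_k/\Delta_k&0\\-a_k/\Delta_k&\sigma_k\end{pmatrix},$$
and the radius is $\Delta_k$. For $d=(\Delta_k,0)$ we have $F_k+J_kd=(u_k-e_k,0)$, and hence
$$J_k^T(F_k+J_kd)=-\lambda d,\qquad \lambda=e_k(u_k-e_k)/\Delta_k^2>0.$$
These are the optimality conditions of the convex problem (2). Since $J_k$ is nonsingular, $d$ is its only solution.

Now $F(y_k)=F_k$, so (3) is the same problem and $\bar d_k=d$. Consequently $\mathrm{Pred}_k=P_k$ and $\mathrm{Ared}_k=f_k^2-f_{k+1}^2=\rho_kP_k$. The step is accepted and $x_{k+1}=(t_{k+1},0)$, which completes the induction.

Finally,
$$g_k=\big(-(e_ku_k+a_k^2)/\Delta_k,\ \ \sigma_ka_k\big).$$
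Together with (17) and $t_k\ge\sum_{i<k}\mu_i$, this gives (15). □

In this construction, a transverse gradient $\sigma_ka_k$ costs a decrease of order only $a_k^2$. It does not shorten the step, so $\sigma_k$ can keep growing.

**Theorem 3.3.** *There is a constant $c_*>0$, independent of $\kappa$, with the following property. Let $\tau_k\ge0$ satisfy one of the conditions*
$$\text{(a)}\quad\sum_k\tau_k^2/b_k^2\le1,\qquad\qquad\text{(b)}\quad\sum_k\tau_k^{1+1/v}\le1.$$
*Then there is a system in two unknowns, satisfying Assumption 2.2, on which every iteration is accepted and $\|g_k\|\ge c_*\tau_k$ for all $k$. In case (a), $r_k=1$ for all $k$.*

**Proof.** (a) Take $\rho_k=1$, so that $\mu_1\le\mu_k\le M$. Set $a_k=c\tau_k/b_k$ and $e_k=c2^{-k}$. For a small constant $c$, condition (14) holds. Since $1+\sum_{i<k}\mu_i\ge\min\{1,\mu_1\}\,k$, the assertion follows from (15).

(b) We choose the ratios so that $\mu_k$ follows a slowly varying sequence. Let $\vartheta=\max\{c_3,1/c_4\}<1$ and
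$$m_k=\frac{\mu_1}2\,\sup_{j\ge1}\ \vartheta^{|k-j|}\big(\tau_j^{1/v}+1/j\big).$$
As $\tau_j\le1$, we have $m_k\le\mu_1$, $m_1\ge\mu_1/2$ and $\vartheta\le m_{k+1}/m_k\le1/\vartheta$. Bounding the supremum of the $(1+v)$-th powers by their sum gives
$$\sum_km_k^{1+v}\le C\sum_j\big(\tau_j^{1/v}+1/j\big)^{1+v}\le C.$$

Define $\rho_k$ recursively, and put $\xi_k=\mu_k/m_k$.

- If $\xi_k\le1$, take $\rho_k=1$. Then $\mu_{k+1}=c_4\mu_k$, because $c_4\mu_k\le c_4\mu_1<M$. So $\xi_k\le\xi_{k+1}\le c_4/\vartheta$.
- If $\xi_k>1$, take $\rho_k=(c_0+c_1)/2$. Then $\mu_{k+1}=c_3\mu_k$, so $c_3\vartheta\le\xi_{k+1}\le\xi_k$.

Since $1\le\xi_1\le2$, all $\xi_k$ lie between $c_3\vartheta$ and $\max\{2,c_4/\vartheta\}$. Hence
$$\mu_k\ge c\big(\tau_k^{1/v}+1/k\big),\qquad\sum_k\mu_k=\infty,\qquad\sum_k\mu_k^{1+v}\le C.$$
Apply Lemma 3.2 with $a_k=0$ and $e_k=c\mu_k^{1+v}$, for a small constant $c$. Then (15) gives $\|g_k\|\ge c\mu_k^v\ge c\tau_k$. □

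We can now settle how far the global results of [9] extend.

**Corollary 3.4.** *Let $\kappa=\infty$ and $0<p\le v\le1$.*

*(i) If $p>1/2$, there is a system satisfying Assumption 2.2 on which $r_k=1$ for all $k$ and*
$$\|g_k\|\ge c\,\frac{k^{p-1/2}}{\log(k+1)}\to\infty.$$

*(ii) For every $p$, there is such a system on which $r_k=1$ for all $k$ and $\limsup\|g_k\|=\infty$.*

**Proof.** For (i), take $\tau_k=k^{p-1/2}/\log(k+1)$. For (ii), take $\tau_k=k^{p/2}$ if $k$ is a power of two, and $\tau_k=0$ otherwise. In both cases $\sum_k\tau_k^2k^{-2p}<\infty$, so Theorem 3.3(a) applies to a constant multiple of $\{\tau_k\}$. □

Under Hölderian continuity alone, the two bounds give a more precise description. Call a positive sequence $\{\tau_j\}$ *attainable* if $\inf_jG_j/\tau_j>0$ for some run on a system satisfying Assumption 2.2 with $p=v$ and $\kappa=\infty$.

**Theorem 3.5.** *Let $v_*=(\sqrt{17}-3)/4$.*

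*(i) For $v_*<v\le1$, a positive sequence is attainable if and only if $\sum_j\tau_j^2j^{-2v}<\infty$.*

*(ii) For $0<v\le v_*$, a nonincreasing positive sequence is attainable if and only if $\sum_j\tau_j^{1+1/v}<\infty$.*

**Proof.** Sufficiency follows from Theorem 3.3. For necessity, put $U_j=\tau_j^{1+1/v}$ and $V_j=\tau_j^2j^{-2v}$. By (12), an attainable sequence satisfies $\sum_j\min\{U_j,V_j\}<\infty$. If $v=1$, then $V_j\le U_j$ and we are done.

For $v<1$, set $\nu=2v(1+v)/(1-v)$. Then
$$U_j\le V_j\iff\tau_j\le j^{-2v^2/(1-v)}\iff V_j\le j^{-\nu},$$
and $\nu>1$ exactly when $v>v_*$.

In case (i), it follows that $V_j\le\min\{U_j,V_j\}+j^{-\nu}$, so $\sum_jV_j<\infty$.

In case (ii), the sequence $\min\{U_j,V_j\}$ is nonincreasing and summable, so it is at most $1/j$ for large $j$. For such $j$, the inequality $U_j>V_j$ would give $\min\{U_j,V_j\}>j^{-\nu}\ge1/j$. Thus $U_j\le V_j$ eventually, and $\sum_jU_j<\infty$. □

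We turn to the number of iterations, including rejected ones. For fixed $v,p,\kappa$, let $N(\epsilon)$ be the supremum of the integers $N$ for which some run, on some system satisfying Assumption 2.2, has $\|g_k\|>\epsilon$ for $1\le k\le N$. Define
$$E_p(t)=\begin{cases}t^{1/(1-2p)},&p<1/2,\\ e^t,&p=1/2,\\ \infty,&p>1/2.\end{cases}$$

**Theorem 3.6.** *There are positive constants $c,C,\epsilon_0$, independent of $\kappa\in[1,\infty]$, such that for $0<\epsilon\le\epsilon_0$,*
$$\begin{aligned}N(\epsilon)&\ge c\Big(\epsilon^{-1-1/v}+\min\{\kappa^2\epsilon^{-2},\ E_p(c\epsilon^{-2})\}\Big),\\ N(\epsilon)&\le C\Big(\epsilon^{-1-1/v}+\min\{\kappa^2\epsilon^{-2},\ E_p(C\epsilon^{-2})\}\Big).\end{aligned}$$
*The lower bound already holds for systems in two unknowns.*

**Proof.** *Upper bound.* Let $\epsilon\le1$, suppose $\|g_k\|>\epsilon$ for $k\le N$, and put $S=j(N)$. By (12),
$$\sum_{j\le S}\min\{\epsilon^{1+1/v},\ \epsilon^2/b_j^2\}\le C. \tag{19}$$
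Since $b_j$ is nondecreasing, either $S\le C\epsilon^{-1-1/v}$ or $S\le Cb_S^2\epsilon^{-2}$. The second alternative implies $S\le C\kappa^2\epsilon^{-2}$. If $p<1/2$, it also implies $S\le E_p(C\epsilon^{-2})$.

If $p=1/2$, each term of (19) with $j\ge\epsilon^{1-1/v}$ is at least $\epsilon^2/j$. This gives $\log S\le C\epsilon^{-2}$. So the asserted upper bound holds for $S$ in all cases.

Among the first $N-1$ iterations, $S-1$ are accepted and $N-S$ are rejected. By (5) and (11),
$$c\min\{\epsilon^{1/v},\ \epsilon S^{-2p}\}\le\mu_N\le\mu_1c_4^{S-1}c_3^{N-S}.$$
Therefore $N\le C(S+\log(1/\epsilon))$, which proves the bound for $N$.

*Lower bound.* Put $\tau_k=2\epsilon/c_*$ for $k\le N$ and $\tau_k=0$ afterwards. Theorem 3.3(b) gives $N(\epsilon)\ge N$ whenever $N\le(c_*/(2\epsilon))^{1+1/v}$.

Since $b_k^{-2}\le\kappa^{-2}+k^{-2p}$, Theorem 3.3(a) gives the same conclusion whenever
$$N\le\frac{c_*^2\kappa^2}{8\epsilon^2}\qquad\text{and}\qquad\sum_{k\le N}k^{-2p}\le\frac{c_*^2}{8\epsilon^2}.$$
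The last sum is at most $N^{1-2p}/(1-2p)$, $1+\log N$ or $2p/(2p-1)$, according as $p<1/2$, $p=1/2$ or $p>1/2$. For small $\epsilon$, the second condition therefore holds for every integer $N\le E_p(c\epsilon^{-2})$. Taking the larger of the two lower bounds proves the claim. □

With $p=v$ and $\kappa=\infty$, we obtain the table in Section 1. The smallest exponent in that table is $(5+\sqrt{17})/2\approx4.56$, at $v=v_*$. With $p=v=1$ and $\kappa<\infty$, we obtain $N(\epsilon)=\Theta(\kappa^2\epsilon^{-2})$, uniformly in $\kappa$.

The dependence on $\kappa$ comes from the algorithm and not from the class of systems. To see this, we use a constant radius chosen from $\epsilon$ and $v$, as is done for Newton models in [8, Section 8.7] and [6].

**Proposition 3.7.** *Let Assumption 2.2 hold, possibly with $\kappa=\infty$, and let $0<\epsilon\le1$. Set $x_{k+1}=x_k+d_k$, where $d_k$ solves (2) with the constant radius $\Delta=(\epsilon/8)^{1/v}$. Then $\|g_k\|\le\epsilon$ for some $k\le1+\lceil(8/\epsilon)^{1+1/v}\rceil$.*

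**Proof.** Suppose not, and put $N=\lceil\Delta^{-1-v}\rceil$. For $k\le N$ we have $\|x_k-x_1\|\le\Delta^{-v}$, so $\|J_k\|\le2/\Delta$.

Assume inductively that $\|F_k\|\le1$, so that $\|F_{k+1}\|\le2$. Let $\lambda\ge0$ be the multiplier of the subproblem, with $J_k^T(F_k+J_kd_k)=-\lambda d_k$. Then
$$g_{k+1}=(J_{k+1}-J_k)^TF_{k+1}+J_k^T(F_{k+1}-F_k-J_kd_k)-\lambda d_k.$$
Hence $8\Delta^v<\|g_{k+1}\|\le4\Delta^v+\lambda\|d_k\|$. It follows that $\lambda>0$, that $\|d_k\|=\Delta$, and that
$$\|F_k\|^2-\|F_k+J_kd_k\|^2=\|J_kd_k\|^2+2\lambda\Delta^2>8\Delta^{1+v}.$$
Also $\|F_{k+1}\|^2\le\|F_k+J_kd_k\|^2+3\Delta^{1+v}$. So each of the first $N$ steps reduces $\|F\|^2$ by more than $5\Delta^{1+v}$. This contradicts $\|F_1\|\le1$. □

## 4. A quadratic counterexample

The systems of Section 3 are fitted to one trajectory. We now show that failure also occurs on a fixed quadratic system, from an open set of starting points.

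Write $x=(t,s,u)$ and let
$$F(x)=\big(s^2-t+tu,\ \ tu-s,\ \ 1+u\big). \tag{20}$$
Its Jacobian is affine, hence Lipschitz continuous on $\mathbb R^3$. The zeros are $(0,0,-1)$ and $(2,-2,-1)$, and the Jacobian is nonsingular at both.

Let $H=(H_1,H_2)$ consist of the first two components of $F$. For $d=(d^t,d^s,d^u)$ we have $H(x+d)=H(x)+Ad+Q(d)$, where
$$A=\begin{pmatrix}u-1&2s&t\\u&-1&t\end{pmatrix},\qquad Q(d)=\big((d^s)^2+d^td^u,\ d^td^u\big).$$
For $T\ge1$, define
$$\Omega_T=\{x:\ t>T,\ s>0,\ \|H(x)\|<t^{-4/5}\}.$$
This set is open. It is nonempty because $H$ vanishes on the curve $t=s^2+s$, $u=1/(s+1)$.

In this section, $O(\cdot)$, $o(\cdot)$ and $\sim$ refer to $t\to\infty$. They are uniform in $x\in\Omega_T$ and in all other data within the stated ranges. Since $H_1-H_2=s^2+s-t$ and $u=(s+H_2)/t$, on $\Omega_T$ we have
$$s\sim t^{1/2},\qquad u\sim t^{-1/2},\qquad \eta:=\frac1t\Big(u-\frac1{2s+1}\Big)\sim\frac12t^{-3/2}.$$

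**Lemma 4.1.** *Let $x\in\Omega_T$ and $\mu\in[\mu_1,M]$. Let $h\in\mathbb R^2$ and $\beta\in\mathbb R$ satisfy $\|h\|\le t^{-4/5}$ and $|\beta-1|\le2t^{-1/2}$. If $d$ minimizes*
$$m(d)=\|h+Ad\|^2+(\beta+d^u)^2\quad\text{subject to}\quad\|d\|\le D:=\mu\|(h,\beta)\|^\delta,$$
*then*
$$d^t=\mu+o(1),\qquad d^s=\frac{\mu+o(1)}{2\sqrt t},\qquad d^u=-\eta\mu+o(\eta), \tag{21}$$
$$m(0)-m(d)=2\eta\mu+o(\eta),\qquad t(h+Ad)=(0,-1)+o(1). \tag{22}$$

**Proof.** Note that $D=\mu+o(1)$. The quantities $d^t$ and $\alpha=Ad$ can be prescribed freely, and they determine $d$ through
$$d^s=\frac{d^t+\alpha_1-\alpha_2}{2s+1},\qquad d^u=\frac{\alpha_2+d^s-ud^t}{t}=-\eta d^t+O(\|\alpha\|/t). \tag{23}$$

First take $d^t=D(1-t^{-1/2})$ and $\alpha=-h$. Then $(d^s)^2+(d^u)^2=O(1/t)$, so this vector is feasible for large $t$. Since $\|h\|/t=o(\eta)$, its objective value is $\beta^2-2\eta D+o(\eta)$.

For any feasible $d$, put $\varrho=h+Ad$. By (23),
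$$m(d)\ge\beta^2+\|\varrho\|^2+2\beta d^u\ge\beta^2+\tfrac12\|\varrho\|^2-2\eta d^t-o(\eta).$$
Here the term $O(\|\varrho\|/t)$ was bounded by $\frac12\|\varrho\|^2+O(t^{-2})$.

Comparing the two estimates, a minimizer satisfies
$$\tfrac12\|\varrho\|^2+2\eta(D-d^t)\le o(\eta).$$
Both terms on the left are nonnegative. So $d^t=\mu+o(1)$ and $\|\varrho\|=o(t^{-3/4})$. Now (23) gives (21). Since $\|h\|^2=o(\eta)$, the first part of (22) follows too.

The optimality conditions, with multiplier $\lambda\ge0$, are
$$\begin{aligned}(u-1)\varrho_1+u\varrho_2&=-\lambda d^t,\\ 2s\varrho_1-\varrho_2&=-\lambda d^s,\\ t(\varrho_1+\varrho_2)+\beta+d^u&=-\lambda d^u.\end{aligned}$$
The first gives $\lambda=o(t^{-3/4})$. The second then gives $\varrho_1=o(t^{-5/4})$, and the third gives $t\varrho_2=-1+o(1)$. □

**Theorem 4.2.** *For every choice of the parameters of Algorithm 2.1, there is $T$ such that every run on (20) with $x_1\in\Omega_T$ satisfies $r_k>c_2$ for all $k$, $r_k\to1$, and*
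$$J_k^TF_k\longrightarrow\Big(0,\ 0,\ \frac{3M^2}{4}\Big).$$

**Proof.** Consider an iteration at $x\in\Omega_T$ with $\mu\in[\mu_1,M]$. Denote its steps by $d$ and $\bar d$, and put $y=x+d$ and $x^+=y+\bar d=(t^+,s^+,u^+)$.

For large $T$, Lemma 4.1 applies to $d$ with $(h,\beta)=F(x)$. It gives
$$H(y)=H(x)+Ad+Q(d)=O(1/t),\qquad u+d^u\sim t^{-1/2}.$$
So the lemma also applies to $\bar d$, with the same matrix $A$ and $(h,\beta)=F(y)$.

By (21), we have $tQ(d)=(\mu^2/4,0)+o(1)$ and $tQ(d+\bar d)=(\mu^2,0)+o(1)$. Since
$$H(x^+)=H(y)+A\bar d+Q(d+\bar d)-Q(d),$$
relation (22) yields
$$tH(x^+)=\big(3\mu^2/4,\ -1\big)+o(1). \tag{24}$$
Also $t^+=t+2\mu+o(1)$, and $s^+>s$ for large $t$. Thus, for large $T$, we have $x^+\in\Omega_T$ and $t^+\ge t+\mu_1$.

Both $\|H(x)\|^2$ and $\|H(x^+)\|^2$ are $o(\eta)$. Therefore
$$\mathrm{Ared}=(1+u)^2-(1+u+d^u+\bar d^u)^2+o(\eta)=4\eta\mu+o(\eta).$$
By (22), $\mathrm{Pred}=4\eta\mu+o(\eta)$ as well. The ratio is $1+o(1)$, and it exceeds $c_2$ if $T$ is large.

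By induction, the iterates stay in $\Omega_T$, their first coordinates tend to infinity, and $\mu_k=M$ for all large $k$. Finally, with $H$ evaluated at $x^+$, relation (24) gives
$$J(x^+)^TF(x^+)=\begin{pmatrix}(u^+-1)H_1+u^+H_2\\2s^+H_1-H_2\\t^+(H_1+H_2)+1+u^+\end{pmatrix}=\begin{pmatrix}0\\0\\3\mu^2/4\end{pmatrix}+o(1).$$
This proves the theorem. □

**Remark 4.3.** The results also hold for the one-step method obtained by setting $\bar d_k=0$. Section 2 needs no change. In Lemma 3.2, one omits the midpoints $t_k+\Delta_k$ and drops the factor 2 in front of $\Delta_k$ and of the bracket in $P_k$. In Theorem 4.2, relation (24) becomes $tH(x^+)=(\mu^2/4,-1)+o(1)$, with $t^+=t+\mu+o(1)$, and the limit is $(0,0,M^2/4)$. Section 4 does not use $\delta>0$. Hence (20) is also a counterexample for the classical Gauss–Newton trust region method with exact steps, radius $\Delta_k=\mu_k$ and update (5).

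## 5. Conclusions

For Algorithm 2.1 with a Hölderian continuous Jacobian, boundedness of the Jacobian can be relaxed to growth of order $\|x\|^{1/2}$ if only $\liminf\|J_k^TF_k\|=0$ is required. No larger growth exponent $p\le v$ suffices. For the full limit, no positive growth exponent suffices. We also obtained matching upper and lower complexity bounds, and showed that the method can fail on an open set of starting points for a quadratic system. These results concern the global theory in [9]. They do not affect its local convergence analysis.
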